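# A short proof of the convergence rate for the deep partially linear Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of deep neural network estimators in the partially linear Cox model has so far been derived from empirical process theory. This paper derives it from one identity: a partial likelihood ratio has mean one. Together with concavity, the identity gives an exponential inequality for each fixed candidate, and one union bound then gives the rate, with a smaller logarithmic factor than in Zhong, Mueller and Wang (2022). The $L^2$ rate is proved for networks with any fixed, sufficiently large output bound, which is the case analyzed in the original proof. Without an output bound, we obtain the same rate in a truncated $L^2$ loss, and in $L^2$ after clipping the fitted network. The identity also yields a necessary and sufficient condition for efficient estimation of the linear coefficients.

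*Key words and phrases.* Censored data, partial likelihood, neural network, rate of convergence, Hellinger affinity.

## 1. Introduction

Neural networks are now a common way to model relative risk in survival studies (Faraggi and Simon (1995), Katzman et al. (2018)). In regression, their success is partly explained by their ability to exploit compositional structure (Bauer and Kohler (2019), Schmidt-Hieber (2020)). Zhong, Mueller and Wang (2022), hereafter ZMW, carried this explanation over to censored data. They studied the partially linear Cox model (Sasieni (1992), Huang (1999)), in which the hazard given $V=(Z,X)\in\mathbb R^p\times[0,1]^r$ is

$$\lambda(t\mid V)=\lambda_0(t)\exp\{\theta_0^\top Z+g_0(X)\}.\tag{1}$$

Their main result, Theorem 3.1, states that a deep neural network (DNN) fitted by partial likelihood estimates $g_0$ at the rate $\gamma_n\log^2n$. Here $\gamma_n$ depends only on the smoothness and intrinsic dimension of $g_0$.

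The terms of the log partial likelihood are linked through the risk sets, and existing proofs deal with this by replacing risk-set averages with their limits. ZMW prove a Glivenko–Cantelli lemma, a curvature lemma for the limiting criterion and a local maximal inequality. They then establish consistency, control the replacement error and apply the rate theorem of van der Vaart and Wellner (1996). For bounded networks and no linear term, Ghosal, Meng and Li (2026) obtain an oracle inequality that allows optimization error and has the same logarithmic factor as ours. Their proof combines these empirical process techniques with Bernstein-type inequalities.

We leave the risk sets as they are. Let $\ell(f)$ be the log partial likelihood ratio when $f$ is added to the true log relative risk, and let $d(f)$ be a truncated standard deviation of $f(V)$. We prove

$$\mathbb E e^{\ell(f)}=1\qquad\text{and, from it,}\qquad \mathbb E e^{\ell(f)/4}\le e^{-cnd^2(f)}.\tag{2}$$

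The rate follows from Markov's inequality on one finite net. No limiting criterion, consistency step, chaining or peeling is needed. Apart from the martingale property of counting processes, we import only the deterministic approximation theorem that ZMW also use.

The ingredients have precedents. The identity in (2) expresses the conditional construction of Cox (1975) and underlies the sequential test of ter Schure et al. (2020). Summing fractional moments of likelihood ratios is classical in density estimation (Barron and Cover (1991), Zhang (2006)), and van de Geer (1995) gave Hellinger bounds for full counting process likelihoods. Huang et al. (2013) studied the Cox Hessian through pairwise differences and U-statistics. We also use the averaging device of Hoeffding (1963), localization by concavity as in Hjort and Pollard (1993), and the parameter count of Schmidt-Hieber (2020). Bos and Schmidt-Hieber (2021) used a truncated loss for network classifiers. Our contribution is the inequality in (2), whose constant does not depend on $\|f\|_\infty$, and the proofs built on it.

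Section 2 defines the estimator and Section 3 states the results. Section 4 discusses where they differ from the printed statements of ZMW. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Methodology

### 2.1. Deep neural networks

Let $\sigma(x)=\max\{x,0\}$ act componentwise. A network with $K$ hidden layers and widths $\boldsymbol p=(p_0,\dots,p_{K+1})$, where $p_0=r$ and $p_{K+1}=1$, is a function

$$g(x)=W_Kx^{(K)}+v_K,\qquad x^{(k+1)}=\sigma(W_kx^{(k)}+v_k),\qquad x^{(0)}=x\in[0,1]^r.$$

As in ZMW, $\mathcal G=\mathcal G(K,s,\boldsymbol p,D)$ consists of the networks whose parameters lie in $[-1,1]$ and satisfy

$$\sum_{k=1}^K(\|W_k\|_0+\|v_k\|_0)\le s,\qquad \|g\|_\infty\le D.$$

Here $\|\cdot\|_0$ counts nonzero entries, and $D=\infty$ is allowed. The class is compact in the sup-norm. It is also closed under multiplication by numbers in $[0,1]$, since the last layer can be rescaled.

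### 2.2. Estimation

The survival time $U$ follows (1) and is independent of the censoring time $C$ given $V$. The data are $n$ independent copies of $(T,\Delta,V)$, where $T=U\wedge C$ and $\Delta=1(U\le C)$. The normalized log partial likelihood is

$$L_n(\theta,g)=\frac1n\sum_{i=1}^n\Delta_i\Big[\theta^\top Z_i+g(X_i)-\log\sum_{j:T_j\ge T_i}e^{\theta^\top Z_j+g(X_j)}\Big].$$

With $\varepsilon_n$ defined below, we consider any $(\hat\theta,\hat g)\in\mathbb R^p\times\mathcal G$ such that

$$L_n(\hat\theta,\hat g)\ge\sup_{\mathbb R^p\times\mathcal G}L_n-\varepsilon_n^2.\tag{3}$$

This includes all exact maximizers. Since $L_n$ ignores additive constants, $g_0$ is estimated by $\hat g^\circ$, where $f^\circ=f-\int f\,dP_V$ denotes the centered version of a function $f$.

## 3. Theoretical results

The composite class $\mathcal H(q,\alpha,\boldsymbol d,\tilde{\boldsymbol d},M)$ consists of the functions $h_q\circ\cdots\circ h_0$ on $[0,1]^r$ of the following form. Each $h_i$ maps $[a_i,b_i]^{d_i}$ into $[a_{i+1},b_{i+1}]^{d_{i+1}}$, with endpoints bounded by $M$ in absolute value, $d_0=r$ and $d_{q+1}=1$. Each coordinate of $h_i$ depends on at most $\tilde d_i$ variables and has $\alpha_i$-Hölder norm at most $M$. Put

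$$\tilde\alpha_i=\alpha_i\prod_{k>i}(\alpha_k\wedge1),\qquad \gamma_n=\max_{0\le i\le q}n^{-\tilde\alpha_i/(2\tilde\alpha_i+\tilde d_i)},\qquad \varepsilon_n=\gamma_n\log^{3/2}n.$$

We use the following parts of the assumptions of ZMW, with their labels.

**(A1)** $c_0\log n\le K\lesssim\log n$, $s\asymp n\gamma_n^2\log n$, and $n\gamma_n^2\lesssim\min_{1\le k\le K}p_k\le\max_{1\le k\le K}p_k\lesssim n$. The constant $c_0$ is sufficiently large, depending only on the composite class.

**(A2)** $Z$ is bounded, and $X$ has a density bounded away from zero on $[0,1]^r$.

**(B1)** $g_0\in\mathcal H(q,\alpha,\boldsymbol d,\tilde{\boldsymbol d},M)$, $\mathbb Eg_0(X)=0$, and $\Sigma=\mathbb E\operatorname{Var}(Z\mid X)$ is nonsingular.

**(B2)** Follow-up stops at $\tau$, so that $T\le\tau$. For some $\delta>0$, both $\mathbb P(\Delta=1\mid V)$ and $\mathbb P(U\ge\tau\mid V)$ are at least $\delta$ almost surely.

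The approximation theorem we need is due to Schmidt-Hieber (2020, proof of Theorem 1); see also Schmidt-Hieber and Vu (2024). It states that under (A1), for $g_0$ in the composite class and all large $n$,

$$\text{some }g_n\in\mathcal G(K,s,\boldsymbol p,M\vee1)\text{ satisfies }\|g_n-g_0\|_\infty\lesssim\gamma_n.\tag{4}$$

ZMW write the conditions on $K$ and $s$ with $O(\cdot)$. The lower bounds in (A1) are implicit in their appeal to this theorem.

With $V'$ an independent copy of $V$, define

$$\rho(x)=x^2\wedge1,\qquad d^2(f)=\mathbb E\rho\{f(V)-f(V')\}.$$

**Theorem 3.1.** *Assume (A1), (A2), (B1) and (B2), and let $M\vee1\le D\le\infty$. There is a constant $A$, independent of $n$ and $D$, such that for large $n$ the following holds with probability at least $1-2e^{-n\varepsilon_n^2}$. The supremum in (3) is attained, and every pair satisfying (3) obeys*

$$\|\hat\theta-\theta_0\|+d(\hat g-g_0)\le A\varepsilon_n,\tag{5}$$

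$$\|\hat g^\circ-g_0\|_{L^2([0,1]^r)}\le A(1+\|\hat g\|_\infty)\varepsilon_n.\tag{6}$$

*In particular, $\|\hat g^\circ-g_0\|_{L^2([0,1]^r)}=O_p(\gamma_n\log^{3/2}n)$ when $D$ is fixed and finite.*

For $D=\infty$, (6) gives the rate $\gamma_n\log^2n$ of ZMW whenever $\|\hat g\|_\infty=O_p(\sqrt{\log n})$. If the fit is clipped, no condition on its size is needed.

**Corollary 3.2.** *In Theorem 3.1, let $\hat m$ be a median of $\hat g$ under the uniform law on $[0,1]^r$. Let $\check g$ be $\hat g$ clipped to $[\hat m-2M-1,\hat m+2M+1]$. Then $\|\check g^\circ-g_0\|_{L^2([0,1]^r)}=O_p(\varepsilon_n)$, also when $D=\infty$.*

We next turn to inference on $\theta_0$, which uses one more assumption of ZMW.

**(B3)** The subdensity of $(T,X)$ on $\{\Delta=1\}$ is bounded above and away from zero on $[0,\tau]\times[0,1]^r$.

Let $(h_*,g_*)$ minimize $\mathbb E\{\Delta\|Z-h(T)-g(X)\|^2\}$ over all square-integrable $\mathbb R^p$-valued functions. Define

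$$u(t,V)=Z-h_*(t)-g_*(X),\qquad I=\mathbb E\{\Delta u(T,V)u(T,V)^\top\},\qquad \ell_i^*=\int_0^\tau u(t,V_i)\,dM_i(t),$$

where $M_i$ is the counting process martingale of Section 5.1. The fitted score in the least favorable direction is

$$S_n=n\nabla_bL_n(\hat\theta+b,\hat g-b^\top g_*)\big|_{b=0}.$$

**Theorem 3.3.** *Under the assumptions of Theorem 3.1 with $D$ fixed and finite, and (B3),*

$$nI(\hat\theta-\theta_0)=\sum_{i=1}^n\ell_i^*-S_n+O_p(n\varepsilon_n^2).\tag{7}$$

*Suppose also that $I$ is nonsingular and $n\gamma_n^4\to0$. Then*

$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}I^{-1}\sum_{i=1}^n\ell_i^*+o_p(1)$$

*if and only if $S_n=o_p(\sqrt n)$. In that case, $\sqrt n(\hat\theta-\theta_0)\to N(0,I^{-1})$ in distribution.*

## 4. Discussion

Our statements differ from the printed ones of ZMW in two places. Their minimax lower bound is a separate result, which we do not revisit.

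*The output bound.* ZMW define their estimator with $D=\infty$, but carry out the proof for a fixed finite $D$; see their display (12). The passage between the two rests on the error being almost surely finite for each $n$. That does not supply one $D$ that serves for all $n$. We do not prove the $L^2$ rate for the unclipped maximizer with $D=\infty$ and no control on its size, and we do not know whether it holds.

That case cannot follow from comparing the fitted and true likelihoods alone. Take $X$ uniform on $[0,1]$, $g_0=0$ and $K\ge4\log_2n$. Two neurons per layer with unit weights produce $2^K\sigma(n^{-2}-x)$, which lies in $\mathcal G(K,s,\boldsymbol p,\infty)$ for large $n$. With probability at least $1-1/n$, this function vanishes at every $X_i$ and so has the same partial likelihood as $g_0$. Yet its centered $L^2$ norm tends to infinity. Such spikes do not affect (5) or Corollary 3.2.

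*Asymptotic normality.* The proof of Theorem 3.4 of ZMW takes $S_n=0$ as a consequence of maximization. However, $\hat g-b^\top g_*$ need not lie in $\mathcal G$. Ben Arie and Gorfine (2025) point out this gap, and Yan, Chen and Yao (2025) study the issue for general M-estimators. Theorem 3.3 shows that approximate stationarity is exactly what is needed. We do not claim that it always holds.

ZMW also restrict $g_*$ to the tangent space of the composite class, and with that restriction their Theorem 3.4 cannot hold in general. Let $(Z,X_1,X_2)$ have density $1+(z-\frac12)(x_2-\frac12)$ on $[0,1]^3$. Take $\theta_0=0$, $\lambda_0=1$, $C=\tau=1$ and $g_0(x)=x_1-\frac12$. With $q=0$ and $M=10$, their assumptions hold both for $(\alpha_0,\tilde d_0)=(1,1)$ and for $(2,2)$. Both choices give $\gamma_n=n^{-1/3}$ and hence permit the same estimator.

In the first class, tangent directions depend on $x_1$ alone. In the second, they include $x_2-\frac12$. Given $\Delta=1$, the pairs $(T,X_1)$ and $(Z,X_2)$ are independent, and $\mathbb E(Z\mid X_2)=\frac12+(X_2-\frac12)/12$. The two information values are therefore $\mathbb P(\Delta=1)\operatorname{Var}(Z)$ and the strictly smaller $\mathbb P(\Delta=1)\mathbb E\operatorname{Var}(Z\mid X_2)$. One estimator cannot have both limit laws. For this reason Theorem 3.3 projects on all functions of $X$.

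## 5. Proofs of theorems

### 5.1. Notation

Write $\xi_0(V)=\theta_0^\top Z+g_0(X)$, and let $B\ge1$ bound $\|Z\|$ and $|\xi_0|$. Let $\Lambda_0(t)=\int_0^t\lambda_0$; by (B2), $\Lambda_0(\tau)<\infty$. Put

$$Y_j(t)=1(T_j\ge t),\qquad N_j(t)=\Delta_j1(T_j\le t),\qquad M_j(t)=N_j(t)-\int_0^tY_je^{\xi_0(V_j)}\,d\Lambda_0.$$

Almost surely no two failures are tied. For bounded predictable processes $H_j$, the sum $\sum_j\int_0^\tau H_j\,dM_j$ has mean zero and variance $\mathbb E\sum_j\int_0^\tau H_j^2\,dN_j$ (Fleming and Harrington (1991), Chapters 1 and 2).

For a function $\varphi(t,v)$, define the risk-set average

$$\pi_t(\varphi)=\sum_j\pi_{tj}\varphi(t,V_j),\qquad \pi_{tj}=\frac{Y_j(t)e^{\xi_0(V_j)}}{\sum_kY_k(t)e^{\xi_0(V_k)}},$$

with $0/0=0$. By construction,

$$\sum_jY_j(t)e^{\xi_0(V_j)}\{\varphi(t,V_j)-\pi_t(\varphi)\}=0.\tag{8}$$

Finally, set

$$\ell(\varphi)=\sum_i\Delta_i\{\varphi(T_i,V_i)-\log\pi_{T_i}(e^\varphi)\}.$$

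For $f(v)=(\theta-\theta_0)^\top z+g(x)-g_0(x)$, we have $\ell(f)=n\{L_n(\theta,g)-L_n(\theta_0,g_0)\}$.

The functional $\ell$ is concave, vanishes at zero and is $2n$-Lipschitz in the sup-norm. The functional $d$ is subadditive, and $d^2$ is $4$-Lipschitz in the sup-norm. We also use $\rho(x+y)\le2\rho(x)+2\rho(y)$. Constants do not depend on $n$, and $n$ is taken large.

### 5.2. Proof of Theorem 3.1

*An upper bound for all candidates.* Let

$$\mathcal F=\{b^\top z+g(x)-\omega g_0(x):\ \|b\|\le1,\ g\in\mathcal G,\ 0\le\omega\le1\}.$$

By Lemma 3, $\mathcal F$ has a sup-norm $1/n$-net $\mathcal F_n$ with $\log|\mathcal F_n|\lesssim n\varepsilon_n^2$. Lemma 2, Markov's inequality and a union bound show that, with probability at least $1-e^{-n\varepsilon_n^2}$,

$$\ell(f)/4+c_1nd^2(f)\le\log|\mathcal F_n|+n\varepsilon_n^2\qquad\text{for all }f\in\mathcal F_n.$$

Moving $f$ by $1/n$ changes the left side by at most a constant. Hence, on the same event,

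$$\ell(f)/4+c_1nd^2(f)\le c_2n\varepsilon_n^2\qquad\text{for all }f\in\mathcal F.\tag{9}$$

*A lower bound for one candidate.* Let $f_n=g_n-g_0$, with $g_n$ from (4). Symmetrizing in $j$ and $k$ gives

$$\pi_t(e^{f_n})\pi_t(e^{-f_n})=\sum_{j,k}\pi_{tj}\pi_{tk}\cosh\{f_n(V_j)-f_n(V_k)\}\le e^{2\|f_n\|_\infty^2}.$$

Thus $\ell(f_n)+\ell(-f_n)\ge-2n\|f_n\|_\infty^2$. By Lemma 1, $\ell(-f_n)\le n\varepsilon_n^2$ with probability at least $1-e^{-n\varepsilon_n^2}$, and then

$$\ell(f_n)\ge-c_3n\varepsilon_n^2.\tag{10}$$

*Comparison.* Suppose that (9) and (10) hold. Take any $(\theta,g)\in\mathbb R^p\times\mathcal G$ with $L_n(\theta,g)\ge L_n(\theta_0,g_n)-\varepsilon_n^2$, and put

$$f=(\theta-\theta_0)^\top z+g-g_0,\qquad \omega=\frac1{1\vee\|\theta-\theta_0\|},\qquad b=\omega(\theta-\theta_0).$$

Then $\omega f\in\mathcal F$, and concavity gives $\ell(\omega f)\ge\omega\ell(f)\ge-(c_3+1)n\varepsilon_n^2$. By (9), $d(\omega f)\lesssim\varepsilon_n$.

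Let $\tilde V=(\tilde Z,X)$, where $\tilde Z$ is a conditionally independent copy of $Z$ given $X$. The difference $\omega f(V)-\omega f(\tilde V)=b^\top(Z-\tilde Z)$ is bounded by $2B$. Comparing both $V$ and $\tilde V$ with a copy $V'$ independent of them, we get

$$2b^\top\Sigma b=\mathbb E\{b^\top(Z-\tilde Z)\}^2\le4B^2\,\mathbb E\rho\{\omega f(V)-\omega f(\tilde V)\}\le16B^2d^2(\omega f).$$

Therefore $1\wedge\|\theta-\theta_0\|=\|b\|\lesssim\varepsilon_n$, which forces $\omega=1$ for large $n$. Subadditivity now gives $d(g-g_0)\le d(f)+2B\|b\|\lesssim\varepsilon_n$. This proves (5).

In particular, every pair that does as well as $(\theta_0,g_n)$ lies in the compact set $\{\|\theta-\theta_0\|\le1\}\times\mathcal G$. So the continuous function $L_n$ attains its supremum.

Finally, for $h=\hat g-g_0$, assumption (A2) gives

$$\|h^\circ\|_{L^2([0,1]^r)}^2\lesssim\operatorname{Var}h(X)=\tfrac12\mathbb E\{h(X)-h(X')\}^2\le\tfrac12(1\vee2\|h\|_\infty)^2d^2(h).$$

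Since $h^\circ=\hat g^\circ-g_0$, this proves (6). ∎

### 5.3. Proof of Corollary 3.2

Suppose that (5) holds, and let $h=\hat g-g_0$. By Fubini's theorem, some real $a$ satisfies $\int\rho(h-a)\,dP_X\le d^2(h)\lesssim\varepsilon_n^2$. By (A2), $|h-a|<1$ on more than half of the cube, so $|\hat m-a|\le M+1$. Thus $g_0+a$ takes its values in the clipping interval, and

$$|\check g-g_0-a|\le|h-a|\wedge(4M+2).$$

The variance of $\check g-g_0$ under $P_X$ is therefore $O(\varepsilon_n^2)$. Assumption (A2) completes the proof. ∎

### 5.4. Proof of Theorem 3.3

Write $Q\psi=\mathbb E\{\Delta\psi(T,V)\}$ and $\Pi\psi=\sum_i\Delta_i\pi_{T_i}(\psi)$.

*The projection.* The functions $h(t)+g(x)$ form a closed subspace of $L^2([0,\tau]\times[0,1]^r)$. Indeed, it is the orthogonal sum of the functions of $t$ and the functions of $x$ with integral zero. By (B3), it is also closed in $L^2(Q)$, so $(h_*,g_*)$ exists. The normal equations are

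$$Q\{u\,h(t)\}=Q\{u\,g(x)\}=0\quad\text{for all square-integrable }h,g.\tag{11}$$

They give $h_*(t)=\mathbb E\{Z-g_*(X)\mid T=t,\Delta=1\}$ and the analogous formula for $g_*$. The conditional densities are bounded by (B3), so $h_*$, $g_*$ and $u$ may be taken bounded.

*Expansion.* Work on the event of Theorem 3.1. Let $\hat f=(\hat\theta-\theta_0)^\top z+\hat g-g_0\in\mathcal F$ and $\phi=\hat f^\circ$. As $D<\infty$, the function $\phi$ is bounded by a constant, and $\int\phi^2dP_V\lesssim\varepsilon_n^2$. Differentiation gives

$$S_n=\sum_i\Delta_i\Big\{u(T_i,V_i)-\frac{\pi_{T_i}(ue^\phi)}{\pi_{T_i}(e^\phi)}\Big\},$$

because $h_*(T_i)$ and the centering constant cancel. The map $a\mapsto\pi_t(ue^{a\phi})/\pi_t(e^{a\phi})$ has derivative $\pi_t(u\phi)-\pi_t(u)\pi_t(\phi)$ at zero. Its second derivative is the mixed central moment of $(u,\phi,\phi)$ under the tilted weights, which is $O\{\pi_t(\phi^2)\}$ for $a\in[0,1]$. With $J=\sum_i\Delta_i\|\pi_{T_i}(u)\|^2$, Taylor's formula and (8) yield

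$$S_n=\sum_i\ell_i^*-\sum_i\int_0^\tau\pi_t(u)\,dM_i(t)-\Pi(u\phi)+O\{J+\Pi(\phi^2)\}.\tag{12}$$

*The terms without $\phi$.* The second sum in (12) has mean squared norm

$$\mathbb EJ=\int_0^\tau\mathbb E\,\frac{\|\sum_jY_j(t)e^{\xi_0(V_j)}u(t,V_j)\|^2}{\sum_jY_j(t)e^{\xi_0(V_j)}}\,d\Lambda_0(t).$$

By (11), $\mathbb E\{Y_j(t)e^{\xi_0(V_j)}u(t,V_j)\}=0$ for $\Lambda_0$-almost every $t$. Given $Y_1(t),\dots,Y_n(t)$, the summands in the numerator are thus independent, bounded and centered. The numerator has conditional mean $O\{\sum_jY_j(t)\}$, while the denominator is at least $e^{-B}\sum_jY_j(t)$. Hence $\mathbb EJ=O(1)$.

*The terms with $\phi$.* For each $f\in\mathcal F_n$, apply Lemma 4 with $y=\log|\mathcal F_n|+n\varepsilon_n^2$ to small fixed multiples of $(f^\circ)^2$ and of the coordinates of $uf^\circ$. By a union bound, with probability tending to one,

$$\|\Pi(uf^\circ)-nQ(uf^\circ)\|+\Pi\{(f^\circ)^2\}\lesssim n\operatorname{Var}f(V)+n\varepsilon_n^2$$

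for all $f\in\mathcal F_n$. Moving $f$ by $1/n$ changes each side by $O(1)$, so the bound extends to $\mathcal F$ and in particular to $\hat f$. By (11), $Q(u\phi)=I(\hat\theta-\theta_0)$. Substitution in (12) proves (7).

Since $\gamma_n$ is a fixed power of $n$, the condition $n\gamma_n^4\to0$ implies $n\varepsilon_n^2=o(\sqrt n)$. The $\ell_i^*$ are i.i.d. with mean zero and covariance $I$. The remaining claims follow from (7) and the central limit theorem. ∎

## Appendix: Key lemmas

Lemmas 1–3 are used for Theorem 3.1. Lemma 4 is needed only for Theorem 3.3.

**Lemma 1.** *For every bounded measurable $\varphi(t,v)$, $\mathbb Ee^{\ell(\varphi)}=1$.*

*Proof.* Let $w_j(t)=e^{\varphi(t,V_j)}/\pi_t(e^\varphi)$ if $Y_j(t)=1$, and $w_j(t)=1$ otherwise. Put $R(t)=\prod_{i:\Delta_i=1,\,T_i\le t}w_i(T_i)$. Summing the jumps of $R$ gives

$$e^{\ell(\varphi)}-1=R(\tau)-1=\sum_j\int_0^\tau R(t-)\{w_j(t)-1\}\,dN_j(t).$$

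By (8) applied to $e^\varphi$, we may replace $dN_j$ with $dM_j$. The integrands are predictable and, for fixed $n$, bounded. So the right side has mean zero. ∎

**Lemma 2.** *There is $c_1>0$, depending only on $B$ and $\delta$, such that for $n\ge3$ and every bounded measurable $f(v)$,*

$$\mathbb Ee^{\ell(f)/4}\le e^{-c_1nd^2(f)}.$$

*Proof.* Let $G=\ell(f/2)-\ell(f)/2$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\mathbb Ee^{\ell(f)/4}=\mathbb E\{e^{\ell(f/2)/2}e^{-G/2}\}\le(\mathbb Ee^{-G})^{1/2}.\tag{13}$$

Consider a failure at time $t$. Put $a=\log\pi_t(e^f)$ and $w=e^{(f-a)/2}$, so that $\pi_t(w^2)=1$. Since $|e^{x/2}-1|\ge(|x|\wedge1)/3$, the contribution of this failure to $G$ is

$$\begin{aligned}-\log\pi_t(w)&\ge1-\pi_t(w)=\tfrac12\pi_t\{(w-1)^2\}\\&\ge\tfrac1{18}\pi_t\{\rho(f-a)\}\ge\tfrac1{72}\sum_{j,k}\pi_{tj}\pi_{tk}\,\rho\{f(V_j)-f(V_k)\}.\end{aligned}$$

Define

$$H_{ijk}=\Delta_iY_j(T_i)Y_k(T_i)\,\rho\{f(V_j)-f(V_k)\}\in[0,1],$$

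and let $\bar H$ be its average over distinct $i,j,k$. Put $m=\lfloor n/3\rfloor$ and $\kappa=e^{-4B}/108$. As $\pi_{tj}\ge e^{-2B}Y_j(t)/n$, summing over failures gives

$$G\ge\frac{e^{-4B}}{72n^2}\,n(n-1)(n-2)\bar H\ge\kappa m\bar H.$$

Now $m\bar H$ is the average, over all permutations of the sample, of the sum $H_{123}+H_{456}+\cdots$ of $m$ independent terms. By Jensen's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb Ee^{-G}\le(\mathbb Ee^{-\kappa H_{123}})^m\le\exp(-\kappa m\,\mathbb EH_{123}/2).\tag{14}$$

It remains to bound $\mathbb EH_{123}$ from below. Since $\delta\le\mathbb P(\Delta=1)\le e^B\Lambda_0(\tau)$, some $t_0<\tau$ has $\Lambda_0(t_0)=e^{-B}\delta/2$. Then $\mathbb P(U\le t_0\mid V)\le\delta/2$, so

$$\mathbb P(T>t_0\mid V)\ge\mathbb P(\Delta=1,U>t_0\mid V)\ge\delta/2.$$

Consequently $\mathbb EN_1(t_0)=\mathbb E\int_0^{t_0}Y_1e^{\xi_0(V_1)}d\Lambda_0\ge e^{-2B}\delta^2/4$. Restricting to the event $T_1\le t_0<T_2\wedge T_3$, we obtain

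$$\mathbb EH_{123}\ge\mathbb EN_1(t_0)\,(\delta/2)^2d^2(f)\ge e^{-2B}\delta^4d^2(f)/16.$$

Combine this with (13), (14) and $m\ge n/5$. ∎

**Lemma 3.** *Under (A1), the class $\mathcal F$ of Section 5.2 has a sup-norm $1/n$-net $\mathcal F_n\subset\mathcal F$ with $\log|\mathcal F_n|\lesssim n\varepsilon_n^2$, uniformly in $D$.*

*Proof.* At most $s$ neurons of the first hidden layer have a nonzero outgoing weight. Setting the parameters of the others to zero leaves at most $s'=(r+2)s$ nonzero parameters. With $P=1+\max_kp_k$, these occupy some of at most $(K+1)P^2$ positions.

By induction, the outputs of layer $k$ are bounded by $P^k$. If every parameter moves by at most $\eta$ within $[-1,1]$, the largest change $e_k$ in layer $k$ satisfies $e_{k+1}\le Pe_k+\eta P^{k+1}$. Hence $e_k\le k\eta P^k$. Choose $\eta=\{3n(K+1)P^{K+1}\}^{-1}$.

Divide $[-1,1]$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta$. Group the networks by a list of $s'$ positions containing their nonzero parameters, and by the interval in which each listed parameter falls. One member of $\mathcal G$ from each nonempty group gives a $1/(3n)$-net. Its log-cardinality is at most

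$$s'\log\{(K+1)P^2\lceil2/\eta\rceil\}\lesssim sK\log n\lesssim n\varepsilon_n^2.$$

Covering $b^\top z$ and $\omega g_0$ to the same accuracy adds $O(\log n)$. ∎

**Lemma 4.** *With $Q$ and $\Pi$ as in Section 5.4, if $\|\psi\|_\infty\le1/2$ and $y>0$, then*

$$\mathbb P\{|\Pi\psi-nQ\psi|>2nQ(\psi^2)+2y\}\le2e^{-y}.$$

*Proof.* Let $\varphi=\log(1+\psi)$. Since $\log\pi_t(1+\psi)\le\pi_t(\psi)$ at each failure time, $-\Pi\psi\le\ell(\varphi)-\sum_i\Delta_i\varphi(T_i,V_i)$. The Cauchy–Schwarz inequality, Lemma 1 and independence give

$$\mathbb Ee^{-\Pi\psi/2}\le\Big\{\mathbb E\frac1{1+\Delta\psi(T,V)}\Big\}^{n/2}\le\exp\{-nQ\psi/2+nQ(\psi^2)\}.$$

The last step uses $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. Apply Markov's inequality, and repeat with $-\psi$. ∎
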